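\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\title{\bf Safe Dose Correction for Multiple Outcome Optimization\\ when Clinicians Know More than the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individualized dose regimes for competing outcomes can be learned by assuming that clinicians prescribe from a softmax distribution of each patient's composite outcome. The existing method also assumes that everything the clinician knows is recorded. We show that without this second assumption its regime can be arbitrarily worse than usual care, even when its model fits the data exactly. We then ask whether a better informed clinician can be improved upon at all. With a continuous dose she can, and no outcome model, preference model, instrument or bound on confounding is needed. The reason is that the score of the observed dose density is the marginal causal effect on the composite outcome, up to a positive factor. We propose a dose correction whose total expected harm is at most a prescribed function of the unknown dose--response curvature, however many patients are treated. We find the exact asymptotic gain available under each such guarantee. It depends on the population only through the Fisher information of the observed doses, and our algorithm attains it in every regular population simultaneously. With categorical treatment the corresponding gain is bounded. When a curvature bound is known, a second algorithm has linear gain and a shortfall of order $n^{2/3}$, which is minimax up to a logarithmic factor. Improvement with no expected harm in any cohort is then possible exactly when the dose range is unbounded and there are at least three patients.
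\end{abstract}

\section{Introduction}

Choosing a dose means trading efficacy against toxicity, and the right trade differs between patients. \citet{luckett} proposed to learn it from the decisions that clinicians already make. \citet{wang} extended this idea to continuous treatment. In their model the density of the prescribed dose is proportional to $\exp\{\beta Q_\theta(x,a)\}$, where $Q_\theta$ is a weighted combination of two outcome regressions. They estimate $Q_\theta$ and replace the prescription by its maximizer.

This replacement treats all variation in dose among patients with the same record as clinician error. However, a clinician who responds to the patient's true utility will also respond to frailty, symptoms and wishes that were never recorded. Some of the variation is then knowledge, and removing it does harm. This paper asks the following question. \emph{If the clinician follows the softmax model but has arbitrary private information, can an algorithm still improve on her, and by how much?}

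Existing approaches to policy improvement under confounding need an additional input. \citet{kallus} assume a bound on the strength of confounding. \citet{chen} use an instrument, as do \citet{lin}, who construct improving shifts of a continuous treatment. \citet{zhang} bounds dose--response curves under smoothness restrictions. Regimes that modify the natural value of treatment were studied by \citet{haneuse} and \citet{stensrud}. The latter show that such regimes can outperform both the clinician and the best covariate-based regime, but the relevant effects must first be identified, for instance by an instrument. \citet{roth} identify the effect of a small dose shift under local ignorability. We use none of these inputs to identify the effect: the assignment mechanism itself supplies it.

Our tools have classical sources. The identifying formula is Fisher's identity for the score of a mixture, whose normal case is Tweedie's formula \citep{robbins,efron}. Our lower bound on the gain uses the integration by parts of \citet{stein81}. Normality is unnecessary here because the utility is the log density of the dose. We estimate the score by score matching \citep{cox,hyv}, and one of our algorithms uses a device from online learning for protecting a baseline \citep{evendar,sani}. \citet{gupta} found a Stein-type benefit from pooling unrelated optimization problems, in a model where the costs are known functions and samples of the uncertain inputs are observed. To our knowledge, the causal use of these tools and the optimality results below are new.

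Section 2 gives the model, the identification result and two algorithms. Section 3 states their guarantees and the matching impossibility results, of which Theorem \ref{main} is the main one. Section 4 works through the quadratic design of \citet{wang}, and Section 5 discusses limitations. All proofs are in the appendix.

\section{Method}

A patient has recorded covariates $X$ in a compact set $\mathcal X\subset\mathbb R^p$, and unrecorded information $U$ in an arbitrary standard Borel space. The clinician sees both and prescribes $A\in\mathcal A$. Unless stated otherwise, $\mathcal A=[0,1]$. Let $Y^*(a)$ and $Z^*(a)$ be the two counterfactual outcomes, with conditional means $Q_Y(X,U,a)$ and $Q_Z(X,U,a)$. For an unknown $\beta>0$ and an unknown weight $w(X,U)\in[0,1]$, the patient's \emph{utility} is
$$V(a)=\beta\big[w(X,U)Q_Y(X,U,a)+\{1-w(X,U)\}Q_Z(X,U,a)\big].$$

\begin{assumption}[Softmax assignment with private information]\label{soft}
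Given $(X,U)$, the prescription $A$ is independent of the counterfactual outcomes and has density
$f_V(a)=e^{V(a)}\big/\int_{\mathcal A}e^{V(t)}dt$.
\end{assumption}

\begin{assumption}[Finite curvature]\label{curv}
For some $L>0$, all utilities belong to the class $\mathcal V_L$ of functions $V$ that are Lipschitz on bounded sets, have $\int_{\mathcal A} e^V<\infty$, and are such that $V(a)+La^2/2$ is convex.
\end{assumption}

\begin{remark}
The model of \citet{wang} has no $U$ and a logistic weight. Assumption \ref{curv} holds with $L=\beta\kappa$ when both dose--response curves have second derivative at least $-\kappa$. Concavity is not required. If $V''=-L$, the clinician's error is a truncated normal variable with scale $L^{-1/2}$, so $L$ limits how precise she can be.
\end{remark}

A \emph{rule} gives patient $i$ a dose $B_i\in\mathcal A$ that is a measurable function of $(X_j,A_j)_{j\le n}$ and an independent randomizer. It is \emph{sequential} if $B_i$ uses only $j\le i$. Its gain and its displacement are
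$$G_n=\E\sum_{i=1}^n\{V_i(B_i)-V_i(A_i)\},\qquad S_n=\E\sum_{i=1}^n(B_i-A_i)^2 .$$
Thus $G_n/\beta$ is the total expected improvement in composite outcome over usual care. We call $-G_n$ the harm.

We evaluate rules in two ways. A \emph{cohort of curvature $L$} is an arbitrary fixed list $(x_i,V_i)_{i\le n}$ with $V_i\in\mathcal V_L$, in which the $A_i\sim f_{V_i}$ are independent. In a \emph{regular population}, patients are independent and identically distributed, Assumption \ref{curv} holds for some $L$, and the Lipschitz constant $K$ of $V$ satisfies $\E K^2<\infty$.

Let $f(a\mid x)$ be the observed dose density in a regular population. Define
$$s(x,a)=\partial_a\log f(a\mid x),\qquad I=\E\, s(X,A)^2 .$$
The Fisher information $I$ vanishes exactly when doses are assigned uniformly at random. For a positive, absolutely continuous density $f$ on $[0,1]$, put
\begin{equation}\label{J}
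J_L(f)=\int_0^1\max_{b\in[0,1]}\Big\{f'(a)(b-a)-\frac L2f(a)(b-a)^2\Big\}\,da ,
\end{equation}
and write $\bar J_L=\E J_L\{f(\cdot\mid X)\}$. The maximum in \eqref{J} is attained at the projection of $a+(\log f)'(a)/L$ onto $[0,1]$.

\begin{theorem}[\textbf{Identifiability}]\label{ident}
Consider a regular population of curvature $L$.
\begin{enumerate}
\item[(a)] The marginal effect is identified: $\E\{V'(A)\mid X,A\}=s(X,A)$.
\item[(b)] Giving the projection of $A+s(X,A)/L$ onto $[0,1]$ gains at least $\bar J_L$ per patient, and $\bar J_L>0$ whenever $I>0$. If all utilities have $V''=-L$, no rule gains more. If $I=0$, no rule has positive gain.
\item[(c)] For each $\lambda>0$ there is a regular \emph{twin population} of curvature $L+\lambda$ with the same law of $(X,A)$, the same weights and the same regressions of the observed outcomes on $(X,A)$. A rule with gain $G_n$ in the original population has gain
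\begin{equation}\label{twin}
G_n-\lambda S_n/2
\end{equation}
in the twin. The law of the observed data $(X,A,Y,Z)$ is the same for all $\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
If the original population follows the model of \citet{wang}, then the observed data of every twin satisfy that model with the same parameters. Every regime $d(X)$ has $\E\{d(X)-A\}^2>0$, so by \eqref{twin} its harm is unbounded as $\lambda\to\infty$. This includes the regime that is optimal under their assumptions.
\end{remark}

By part (c), observational data cannot in general bound $L$, and a rule that changes doses has worst-case harm growing at least linearly in $L$. A guarantee that does not presuppose $L$ must therefore be a function of it. A \emph{harm profile} is a nondecreasing function $H:[0,\infty)\to(0,\infty)$ with $\inf_L H(L)/(1+L)>0$. A rule is \emph{$H$-safe} if
$$G_n\ge-H(L)\quad\text{for every $L>0$ and every cohort of curvature $L$.}$$
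The allowance $H(L)$ is for the whole cohort and does not grow with $n$.

For $u\ge-H(0)$ and $y>0$, define $\psi(u)$ and $\gamma(y)>0$ by
\begin{equation}\label{gamma}
\psi(u)=\inf_{L>0}\frac{2\{u+H(L)\}}{L},\qquad \gamma(y)^2=y\,\psi\{\gamma(y)\}.
\end{equation}
Here $\psi(u)$ is the largest displacement that a first-order gain of $u$ can pay for at all curvatures at once. Lemma \ref{psi} shows that $\gamma$ is well defined, that $\gamma(y)\to\infty$, and that $\gamma(y)/y\to0$.

Let $g_1,g_2,\dots$ list the functions $a(1-a)q(x,a)$, with $q$ a polynomial with rational coefficients. Insert copies of the zero function so that $|g_j'|\le j$, where a prime denotes $\partial_a$. Choose integers $k=k_n\to\infty$ with $k=O(\log n)$ and $k^8\gamma(n)/n\to0$. Algorithm 1 takes small steps along the estimated score. It keeps a ledger of estimated first-order gain $R$ and displacement $D$, and it stops before $D$ can exceed $\psi(R)$.

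\begin{algorithm}[ht]
\caption{Safe dose correction with unknown curvature}
\begin{algorithmic}[1]
\State Leave the first $m=\lceil\sqrt n\rceil$ prescriptions unchanged. Write $\mathbb P_m$ for the average over these patients.
\State Let $\hat g$ maximize $\mathbb P_m(-2g'-g^2)$ over $g_1,\dots,g_k$. Set
$$\hat\mu=-\mathbb P_m\hat g',\quad \hat v=\mathbb P_m\hat g^2,\quad \hat\gamma=\gamma(n\hat\mu^2/\hat v),\quad t=(1-1/k)\,\hat\gamma/(n\hat\mu).$$
If $\hat\mu\le0$, $\hat v=0$ or $tk>1$, change no doses. Set $R=D=0$.
\State Before each further patient, check that
\begin{equation}\label{check}
R-tk\ge-H(0)\quad\text{and}\quad D+t^2k^2\le\psi(R-tk).
\end{equation}
If the check fails, leave all remaining prescriptions unchanged.
\State Otherwise give $B_i=A_i+t\hat g(X_i,A_i)$, add $-t\hat g'(X_i,A_i)$ to $R$, add $t^2\hat g(X_i,A_i)^2$ to $D$, and return to step 3.
\end{algorithmic}
\end{algorithm}

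Since $|\hat g(x,a)|\le k\min(a,1-a)$ and $tk\le1$, the corrected dose lies in $[0,1]$.

When a bound $L$ is known, full steps can be taken. Algorithm 2 learns a monotone map from prescribed to administered doses. Divide $[0,1]$ into $k$ equal bins $C_1,\dots,C_k$, and let $F_j$ be the distribution function of the uniform law on $C_j$. For a probability vector $p$, define
$$T_p=\sum_{j=1}^kp_jF_j,\qquad h_p(a)=1-T_p'(a)-\frac L2\{T_p(a)-a\}^2 .$$
The algorithm ignores covariates, but it can be run separately within strata.

\begin{algorithm}[ht]
\caption{Safe dose correction with curvature bound $L$ and harm allowance $\epsilon$}
\begin{algorithmic}[1]
\State Set $\Lambda=\log(n/\epsilon)$, $k=3+\lceil(n/\Lambda)^{1/3}\rceil$, $\eta=1/\{2(1+L)k^2\}$, $M_0=\eta\epsilon$ and $p_1=(1/k,\dots,1/k)$.
\State For patient $i$, put $t_i=M_{i-1}/(1+M_{i-1})$ and give $B_i=A_i+t_i\{T_{p_i}(A_i)-A_i\}$.
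\State Update $M_i=M_{i-1}\{1+\eta h_{p_i}(A_i)\}$ and $p_{i+1,j}\propto p_{ij}e^{-\eta\ell_{ij}}$, where
$$\ell_{ij}=k\,1\{A_i\in C_j\}+L\big[1+\{T_{p_i}(A_i)-A_i\}F_j(A_i)\big].$$
\end{algorithmic}
\end{algorithm}

\section{Theorems}

The first result answers the question of the introduction with the exact constant.

\begin{theorem}[\textbf{Optimal safe gain}]\label{main}
Let $H$ be a harm profile.
\begin{enumerate}
\item[(a)] Algorithm 1 is $H$-safe for every $n$.
\item[(b)] In every regular population with $I>0$, its gain satisfies $G_n/\gamma(nI)\to1$.
\item[(c)] In every regular population with $I>0$, every sequence of $H$-safe rules satisfies $\limsup_n G_n/\gamma(nI)\le1$.
\end{enumerate}
\end{theorem}

Solving \eqref{gamma} for three profiles gives the following gains.
\begin{center}
\begin{tabular}{cc}
\toprule
Harm profile $H(L)$ & Optimal gain, to first order\\
\midrule
$\epsilon(1+L)$ & $(2\epsilon\, nI)^{1/2}$\\
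$\epsilon(1+L^2)$ & $(16\epsilon)^{1/3}(nI)^{2/3}$\\
$\epsilon e^{L}$ & $2nI/\log n$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
Part (c) holds in each population separately, which is stronger than a minimax statement. It covers rules that see all $n$ prescriptions in advance and rules designed for that particular population. Although the value of a fixed regime is not identified, the optimal safe gain is identified to first order. If the observed data follow the model of \citet{wang}, then $s=\beta\,\partial_aQ_\theta$. Their composite outcome therefore still gives the right direction, but it should be used for a short gradient step from the prescription.
\end{remark}

A continuous dose is essential. For categorical treatment, let $\mathcal A$ be a finite subset of $[0,1]$, keep the utilities defined on $[0,1]$, and replace the integral in Assumption \ref{soft} by a sum.

\begin{theorem}[\textbf{Categorical treatment}]\label{cat}
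Suppose that the points of $\mathcal A$ are at least $\delta$ apart. In a regular population of curvature $L$ with $K\le K_0$ for a constant $K_0>0$, every $H$-safe rule has $G_n\le H(L+4K_0/\delta)$ for all $n$.
\end{theorem}

We return to $\mathcal A=[0,1]$. If the worst-case harm of a sequence of rules is bounded in $n$ at every curvature, then the rules are $H$-safe for some $H$, and their gain is $o(n)$ by Theorem \ref{main}. The next result shows that a known curvature bound makes linear gain possible. For a cohort, write $\bar f=n^{-1}\sum_if_{V_i}$. The symbols $C_L$ and $c_L$ denote positive constants that depend only on $L$.

\begin{theorem}[\textbf{Linear gain with a curvature bound}]\label{known}
Fix $L>0$.
\begin{enumerate}
\item[(a)] Let $n\ge3$ and $ne^{-n}\le\epsilon\le1$. In every cohort of curvature $L$, Algorithm 2 has
$$G_n\ge\max\big\{-\epsilon,\ nJ_L(\bar f)-C_L\,n^{2/3}\log^{1/3}(n/\epsilon)\big\}.$$
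\item[(b)] For all large $n$ and every rule, safe or not, some cohort of curvature $L$ has
$G_n\le nJ_L(\bar f)-c_L\,n^{2/3}$.
\end{enumerate}
\end{theorem}

Part (a) needs no common distribution of patients and no bound on their utilities or slopes. The last result determines when the allowance $\epsilon$ can be set to zero. On an unbounded range we set $G_n=-\infty$ if the negative part of the sum defining it is not integrable.

\begin{theorem}[\textbf{Improvement without harm}]\label{js}
Fix $L>0$, and let $\mathcal A$ be $[0,1]$, $[0,\infty)$ or $\mathbb R$. There is a rule with $G_n\ge0$ in every cohort of curvature $L$, and $G_n>0$ in some such cohort, if and only if $\mathcal A$ is unbounded and $n\ge3$. In that case the rule
$$B_i=\Big(1-\frac{n-2}{L\sum_jA_j^2}\Big)_+A_i$$
has $G_n>0$ in every cohort of curvature $L$.
\end{theorem}

\begin{remark}
This is the positive-part version of the rule of \citet{james}, and the classical theorem is the case $\mathcal A=\mathbb R$, $V_i''=-L$. Here the patients may have unrelated, skewed or multimodal utilities. On $[0,\infty)$, reducing all prescriptions by the common factor above always raises the total expected composite outcome.
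\end{remark}

\section{Illustration with Quadratic Dose Response}

In the simulation design of \citet{wang}, $Q_\theta(x,a)$ equals $-2\{a-d(x)\}^2$ plus a function of $x$, where $d$ is their optimal regime. Take $\mathcal A=\mathbb R$, so that all quantities have closed forms. Then $A\mid X\sim N\{d(X),\sigma^2\}$ with $\sigma^2=1/(4\beta)$.

The twin with $\lambda=(r-1)/\sigma^2$ has $V''=-r/\sigma^2$. In it, a fraction $1-1/r$ of the variance of $A$ given $X$ is due to private information. By the calculation that gives \eqref{twin}, the rule $B=A+t\{d(X)-A\}$ gains $t-rt^2/2$ per patient. Table \ref{tab} evaluates this formula.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Share of variance due to private information & $0$ & $50\%$ & $75\%$ & $90\%$\\
\midrule
Replace $A$ by $d(X)$, $t=1$ & $0.5$ & $0$ & $-1$ & $-4$\\
Step for known curvature, $t=1/r$ & $0.5$ & $0.25$ & $0.125$ & $0.05$\\
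Short step, $t=0.1$ & $0.095$ & $0.09$ & $0.08$ & $0.05$\\
\bottomrule
\end{tabular}
\caption{Exact gain in composite outcome per patient, in units of $1/\beta$. All four columns have the same dose distribution and outcome regressions.}
\label{tab}
\end{table}

The covariate-based regime becomes harmful once more than half of the residual variation is knowledge. The gain of the short step varies much less across the columns. This insensitivity is the reason why the optimal gain in Theorem \ref{main} depends only on the observed law.

\section{Discussion}

The softmax model was introduced to learn outcome weights, but it also says in which direction a prescription should be moved. This second implication survives arbitrary unmeasured confounding and arbitrary unmeasured preferences. We have determined how much it is worth when total harm must remain bounded.

Several limitations remain. Assumption \ref{soft} requires the clinician to respond to the true conditional mean utility, and it refers to a particular dose scale. If her beliefs are wrong, the correction improves the utility she believes in. Safety concerns the expected total over a cohort, so individual patients may lose. Our rules do not use the outcomes of corrected patients, and the upper bounds on gain do not apply to a trial that does. Parts (b) and (c) of Theorem \ref{main} are asymptotic, and we have not studied the algorithms on simulated or clinical data. Finally, the two bounds in Theorem \ref{known} differ by a logarithmic factor. The proof of part (b) uses rare patients with very steep utilities, so a smaller shortfall may be possible when slopes are uniformly bounded.

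\section{Appendix}

For $V\in\mathcal V_L$, convexity gives
\begin{equation}\label{tangent}
V(b)-V(a)\ge V'(a)(b-a)-L(b-a)^2/2
\end{equation}
for all $b$ and every point $a$ at which $V$ is differentiable.

\begin{proof}[\textbf{Proof of Theorem \ref{ident}}]
(a) We have $f_V'=V'f_V$ almost everywhere, so $\int|f_V'|\le K$ and $f_V\le1+K$. By Fubini's theorem, for almost every $x$ the function $f(a\mid x)=\E\{f_V(a)\mid X=x\}$ is absolutely continuous with derivative $\E\{V'(a)f_V(a)\mid X=x\}$. Divide by $f(a\mid x)$ and apply Bayes' formula. In particular, $I\le\E K^2<\infty$.

(b) Patients are independent, so part (a) gives, for every rule,
\begin{equation}\label{linear}
\E\{V_i'(A_i)(B_i-A_i)\}=\E\{s(X_i,A_i)(B_i-A_i)\}.
\end{equation}
With \eqref{tangent}, this proves the lower bound $\bar J_L$. The maximum in \eqref{J} is positive at each interior point where $f'\ne0$. If $V''=-L$, then \eqref{tangent} is an equality, and no rule can exceed the pointwise maximum in \eqref{J}. Finally, Jensen's inequality gives
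$$\E\{V(b)-V(a)\mid X=x,A=a\}\le\log\{f(b\mid x)/f(a\mid x)\},$$
and the right side is zero when $I=0$.

(c) We use a standard Gaussian data augmentation. Let $N$ be standard normal and independent of everything else, and put $W=A+N/\sqrt\lambda$. The twin has private information $(U,W)$. Its counterfactual outcomes are obtained by subtracting $\{\lambda(a-W)^2-1\}/(2\beta)$ from both $Y^*(a)$ and $Z^*(a)$. Its utility is therefore
$$V_\lambda(a)=V(a)-\lambda(a-W)^2/2+1/2 .$$
This belongs to $\mathcal V_{L+\lambda}$ and has Lipschitz constant at most $K+\lambda(1+|W|)$.

Given $(X,U,W)$, the dose is independent of the counterfactual outcomes and has density proportional to $e^{V(a)}e^{-\lambda(a-W)^2/2}$. The joint law can thus be generated by drawing $(X,U,W)$ first and then $A\sim f_{V_\lambda}$, and Assumption \ref{soft} holds. Each observed outcome changes by $(1-N^2)/(2\beta)$, which is centered, independent of the original data and free of $\lambda$. Since $N_i$ is independent of $B_i-A_i$,
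$$\E\{(B_i-W_i)^2-(A_i-W_i)^2\}=\E(B_i-A_i)^2 .$$
This proves \eqref{twin}. The same argument applies when $\mathcal A$ is finite.
\end{proof}

\begin{lemma}[Observable lower bound on the gain]\label{stein}
Let $\mathcal A$ be $[0,1]$, $[0,\infty)$ or $\mathbb R$, let $V\in\mathcal V_L$, and let $A\sim f_V$. Suppose that $g$ is bounded and Lipschitz, vanishes at the finite endpoints of $\mathcal A$, and satisfies $a+g(a)\in\mathcal A$. Then $\E\{g(A)V'(A)\}=-\E g'(A)$ and
$$\E\big[V\{A+g(A)\}-V(A)\big]\ge\E\{-g'(A)-Lg(A)^2/2\}.$$
\end{lemma}

\begin{proof}
The derivative $f_V'$ is integrable on bounded sets. If $[a-1,a+1]\subset\mathcal A$, then \eqref{tangent} gives
$$\int_{a-1}^{a+1}f_V\ge e^{-L/2}f_V(a)\int_0^1e^{|V'(a)|u}du\ge\tfrac12e^{-L/2}|f_V'(a)| .$$
Hence $f_V'$ is integrable on $\mathcal A$, and $f_V$ vanishes at infinite endpoints. Integration by parts gives $\int gf_V'=-\int g'f_V$. Now apply \eqref{tangent}.
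\end{proof}

\begin{lemma}\label{psi}
The function $\psi$ is concave, nondecreasing and positive on $(-H(0),\infty)$, and $\psi(u)/u\to0$ as $u\to\infty$. The function $\gamma$ is the inverse of the increasing bijection $u\mapsto u^2/\psi(u)$ of $(0,\infty)$. Moreover $\gamma(y)/y\to0$ as $y\to\infty$, and for $c,y>0$,
\begin{equation}\label{scale}
\min(1,c)\,\gamma(y)\le\gamma(cy)\le\max(1,c)\,\gamma(y).
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi$ is an infimum of increasing affine functions. If $u>-H(0)$, then $u+H(L)$ is at least a fixed positive multiple of $H(L)$, and hence of $1+L$, so $\psi(u)>0$. For $u>0$, the ratio $\psi(u)/u=\inf_L2\{1+H(L)/u\}/L$ is nonincreasing, and its limit is at most $2/L$ for every $L$. Thus $u^2/\psi(u)$ increases continuously and strictly from $0$ to $\infty$. It follows that $\gamma$ is increasing, while $\gamma(y)/y=\psi\{\gamma(y)\}/\gamma(y)$ is nonincreasing with limit $0$. These two monotonicity properties give \eqref{scale}.
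\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
(a) Fix a cohort of curvature $L$. The correction function applied to patient $i$ is determined by $x_i$ and the earlier prescriptions, and is therefore independent of $A_i$. Applying Lemma \ref{stein} conditionally and summing gives
\begin{equation}\label{ledger}
G_n\ge\E(R-LD/2),
\end{equation}
where $(R,D)$ is the final ledger. One correction lowers $R$ by at most $tk$ and raises $D$ by at most $t^2k^2$. By \eqref{check}, the inequalities $R\ge-H(0)$ and $D\le\psi(R)$ hold at all times. The definition of $\psi$ then gives $R-LD/2\ge-H(L)$.

\medskip
(b) Let the population have curvature $L_0$, and let $P$ denote integration against the law of $(X,A)$. We prove $\liminf G_n/\gamma(nI)\ge1$ in three steps. The reverse inequality follows from (a) and (c).

\emph{Step 1: the pilot sample.} For $j\le k$ we have $|g_j'|\le k$ and $g_j^2\le k^2$. By Chebyshev's inequality, with probability at least $1-2k^9/m\to1$, all the averages $\mathbb P_mg_j'$ and $\mathbb P_mg_j^2$ are within $k^{-2}$ of their means. We work on this event.

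By Lemma \ref{stein} and Theorem \ref{ident}(a), $-Pg_j'=P(g_js)$. Hence $P(-2g_j'-g_j^2)=I-P(g_j-s)^2$, and
$$P(\hat g-s)^2\le\min_{j\le k}P(g_j-s)^2+6k^{-2}.$$
Continuous functions that vanish near $a=0$ and $a=1$ are dense in $L^2(P)$. By the Weierstrass theorem they are uniform limits of the $g_j$, so the right side tends to zero. Therefore $\hat\mu\to I$ and $\hat v\to I$, uniformly on our event. By \eqref{scale}, $\hat\gamma/\gamma(nI)\to1$ and $t=O\{\gamma(n)/n\}$, so $tk^8\to0$. The definition of $t$ and \eqref{gamma} give
\begin{equation}\label{drift}
nt\hat\mu=(1-1/k)\,\hat\gamma,\qquad nt^2\hat v=(1-1/k)^2\,\psi(\hat\gamma).
\end{equation}

\emph{Step 2: with high probability the algorithm does not stop.} Let $(R_j,D_j)$ be the ledger after $j$ corrections if the check is ignored. Suppose that $\xi_1,\xi_2,\dots$ are independent, centered, and each confined to an interval of length $\ell$. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give, for $\alpha,y>0$,
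$$\Pr\big(|\xi_1+\dots+\xi_j|\ge\alpha j+y\text{ for some }j\big)\le2e^{-8\alpha y/\ell^2}.$$
Apply this, conditionally on the pilot sample, to the centered values of $\hat g'$ and $\hat g^2$, with $\ell=k^2$, $\alpha=k^{-2}$ and $y=k^7$. With probability at least $1-4e^{-8k}$, for all $j$,
\begin{equation}\label{paths}
|R_j-t\hat\mu j|\le t(2j/k^2+k^7),\qquad |D_j-t^2\hat vj|\le t^2(2j/k^2+k^7).
\end{equation}
For $0\le j\le n-m$, put $z=\{1-3/(2k)\}j/n$. Since $\hat\mu$ and $\hat v$ are bounded away from zero, \eqref{drift} and \eqref{paths} imply that, for large $n$ and all such $j$,
$$R_j-tk\ge z\hat\gamma-2tk^7,\qquad D_j+t^2k^2\le z\psi(\hat\gamma)+2tk^7 .$$
Let $c=\min[H(0)/2,\psi\{-H(0)/2\}]>0$. For large $n$ we have $2tk^7\le c/k\le c(1-z)$. Thus $R_j-tk\ge z\hat\gamma-(1-z)H(0)/2$. Monotonicity and concavity of $\psi$ now give
$$\psi(R_j-tk)\ge z\psi(\hat\gamma)+(1-z)c\ge D_j+t^2k^2 .$$
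So the check \eqref{check} never fails.

\emph{Step 3: the gain.} By \eqref{drift} and \eqref{paths} at $j=n-m$, the final ledger satisfies $R/\gamma(nI)\to1$ in probability. Since $0\le D\le\psi(R)$ and $\psi(u)=o(u)$, the same limit holds for $(R-L_0D/2)/\gamma(nI)$. The numerator is always at least $-H(L_0)$. Average \eqref{ledger} over cohorts and apply Fatou's lemma.

\medskip
(c) Again let the population have curvature $L_0$. For $C>0$ define
$$\omega_C=\sup_{b\ne A}\Big\{\frac{|V(b)-V(A)-V'(A)(b-A)|}{|b-A|}-C|b-A|\Big\}_+ .$$
The ratio is at most $2K$, and it tends to zero as $b\to A$ almost surely. Hence $\omega_C\to0$ almost surely and in $L^2$ as $C\to\infty$. For every $b$,
$$V(b)-V(A)\le V'(A)(b-A)+\omega_C|b-A|+C(b-A)^2 .$$
By \eqref{linear} and the Cauchy--Schwarz inequality, every rule satisfies
\begin{equation}\label{cs}
G_n\le\big(\sqrt I+\|\omega_C\|_2\big)\sqrt{nS_n}+CS_n .
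\end{equation}

For $L>L_0$, consider the twin with $\lambda=L-L_0$. Conditionally on its patients' covariates and private information, it is a cohort of curvature $L$. Safety and \eqref{twin} therefore give
\begin{equation}\label{budget}
S_n\le\frac{2\{G_n+H(L)\}}{L-L_0}\qquad\text{for all }L>L_0 .
\end{equation}

It suffices to consider a subsequence along which $G_n\ge\gamma(nI)$, so that $G_n\to\infty$. Choose $L_n$ with $2\{G_n+H(L_n)\}/L_n\le(1+1/n)\psi(G_n)$. Then $1/L_n\le\psi(G_n)/G_n\to0$, and \eqref{budget} gives
$$S_n\le\{1+o(1)\}\psi(G_n)=o(G_n).$$
Substituting in \eqref{cs},
$$\limsup_n\frac{G_n^2}{n\,\psi(G_n)}\le\big(\sqrt I+\|\omega_C\|_2\big)^2 .$$
Let $C\to\infty$. By Lemma \ref{psi}, $G_n\le\gamma[\{1+o(1)\}nI]=\{1+o(1)\}\gamma(nI)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{cat}}]
On $\mathcal A$ we have $|b-a|\le(b-a)^2/\delta$, so $G_n\le K_0S_n/\delta$. Safety in the twin with $\lambda=4K_0/\delta$ gives
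$-H(L+\lambda)\le G_n-2K_0S_n/\delta\le-G_n$.
\end{proof}

\begin{lemma}[Approximation by monotone maps]\label{approx}
If $f$ is a density on $[0,1]$ with $\log f\in\mathcal V_L$, and $k\ge4$, then $\int h_pf\ge J_L(f)-C_L/k$ for some probability vector $p$.
\end{lemma}

\begin{proof}
For $T:[0,1]\to[0,1]$ put $\Psi(T)=\int\{f'(T-a)-Lf(T-a)^2/2\}\,da$. Integration by parts gives $\Psi(T_p)=\int h_pf$. Let $s$ be the right derivative of $\log f$, and let $T^*$ be the projection of $a+s(a)/L$ onto $[0,1]$, with $T^*(1)=1$. Then $\Psi(T^*)=J_L(f)$. By convexity, $T^*$ is nondecreasing and right-continuous. It is therefore the distribution function of a probability measure $\tau$ on $[0,1]$. Let $E$ be the smallest closed interval containing $[1/4,3/4]$ and the support of $\tau$.

We claim that $f+|f'|\le C_L$ almost everywhere on $E$. Let $a\le1/2$ be an interior point of $E$ at which $f$ is differentiable. If $s(a)\ge-L$, use the interval $[a,a+1/4]$. If $s(a)<-L$, then $T^*(a)=0$, so $\tau$ has no support to the left of $a$. Hence $a>1/4$, and we can use the interval $[a-1/4,a]$. In either case the slope $\sigma=\pm s(a)$ in the chosen direction is at least $-L$. Exponentiating \eqref{tangent} and integrating over the chosen interval gives
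$$1\ge e^{-L/2}f(a)\int_0^{1/4}e^{\sigma u}du\ge c_Lf(a)\{1+|s(a)|\}.$$
The case $a\ge1/2$ is symmetric, and the claim follows.

The interval $E$ has length at least $2/k$. Each of its points is thus within $2/k$ of all points of some bin contained in $E$. Move the mass of $\tau$ at that point to the uniform law on that bin. The resulting distribution function $T_p$ agrees with $T^*$ outside $E$ and satisfies $\int|T_p-T^*|\le2/k$. Therefore
$$|\Psi(T_p)-\Psi(T^*)|\le\int_E(|f'|+Lf)\,|T_p-T^*|\le C_L/k .\qedhere$$
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{known}}]
(a) Write $h_i=h_{p_i}(A_i)$. Then $0\le1-h_i\le k+L$ and $\eta(k+L)\le1/2$. In particular $\eta h_i\ge-1/2$, so $M_i>0$ and $0<t_i<1$. Since $t_i^2\le t_i$, Lemma \ref{stein} gives $G_n\ge\E\sum_it_ih_i$. We bound this sum for every realization.

\emph{Step 1: learning the map.} The function $p\mapsto h_p(A_i)$ is concave, and its gradient at $p_i$ has entries $L-\ell_{ij}$. The losses $\ell_{ij}$ are nonnegative. The standard bound for exponential weights, which follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$ \citep[see][]{cbl}, gives for every $p$
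$$\sum_i\{h_p(A_i)-h_i\}\le\sum_i\langle p_i-p,\ell_i\rangle\le\frac{\log k}\eta+\frac\eta2\sum_{i,j}p_{ij}\ell_{ij}^2 .$$
Moreover $\sum_jp_{ij}\ell_{ij}^2\le2kT_{p_i}'(A_i)+8L^2\le2k(1-h_i)+8L^2$. With $\Sigma=\sum_i(1-h_i)$, we obtain
\begin{equation}\label{hedge}
\sum_i\{h_p(A_i)-h_i\}\le\eta^{-1}\log k+\eta k\Sigma+4\eta L^2n .
\end{equation}
For the uniform vector $p$ we have $h_p=0$, and the left side equals $\Sigma-n$. As $\eta k\le1/2$ and $k\le5n^{1/3}$, it follows that $\Sigma\le C_Ln$. Hence the right side of \eqref{hedge} is at most $C_L(k^2\log k+n/k)$. Also $\sum_ih_i^2\le n+(k+L)\Sigma\le C_Lkn$.

\emph{Step 2: protecting usual care.} This step is the multiplicative device of \citet{evendar} and \citet{sani}. We have $(1+M_i)/(1+M_{i-1})=1+\eta t_ih_i$. Using $\log(1+x)\le x$,
$$\eta\sum_it_ih_i\ge\log\frac{1+M_n}{1+M_0}\ge\max(0,\log M_n)-\eta\epsilon .$$
This gives $G_n\ge-\epsilon$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
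$$\log M_n\ge\log(\eta\epsilon)+\eta\sum_ih_i-\eta^2\sum_ih_i^2 .$$
Combining these inequalities with Step 1 yields, for every $p$,
$$\sum_it_ih_i\ge\sum_ih_p(A_i)-C_L(k^2\Lambda+n/k).$$

\emph{Step 3: taking expectations.} We have $\E\sum_ih_p(A_i)=n\int h_p\bar f$. A sum of log-convex functions is log-convex, so $\log\bar f\in\mathcal V_L$ and Lemma \ref{approx} applies. Finally $1\le\Lambda\le n$, so both $k^2\Lambda$ and $n/k$ are at most a constant times $n^{2/3}\Lambda^{1/3}$.

\medskip
(b) Take constant covariates, and put $\delta=n^{-1/3}$. Consider the utilities
$$V^0(a)=La-La^2/2,\qquad V^1(a)=-a/\delta-La^2/2 .$$
In population $0$ every patient has utility $V^0$. In population $1$ each patient has utility $V^1$ with probability $\rho=C\delta^2$, and $V^0$ otherwise. The constant $C$ is chosen below and depends only on $L$. Let $f_0$ and $f_1$ be the two dose densities, and let $T_0$ and $T_1$ be the corresponding maximizers in \eqref{J}.

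The density $f_0$ is bounded above and below. We have $f_{V^1}\le e^{1+L/2}/\delta$ everywhere and $f_{V^1}\ge e^{-1-L/2}/\delta$ on $[0,\delta]$. For large $n$, the posterior probability $\pi(a)$ of $V^1$ in population $1$ is therefore at least $c_LC\delta$ on $[0,\delta]$. Choose $C$ so that $\pi(a)\ge L\delta$ there. By Theorem \ref{ident}(a), for $a\le\delta$,
$$a+(\log f_1)'(a)/L=1-\pi(a)-\pi(a)/(L\delta)\le0 .$$
Thus $T_1=0$ on $[0,\delta]$, whereas $T_0=1$ everywhere.

In both populations \eqref{tangent} is an equality. Writing $G_n^{(j)}$ for the gain in population $j$, we get
$$nJ_L(f_j)-G_n^{(j)}\ge\frac L2\sum_i\E_j\{B_i-T_j(A_i)\}^2 .$$
Since $b^2+(1-b)^2\ge1/2$, the sum of the two right sides is at least
$$\frac{nL}4\int_0^\delta\min(f_0,f_1)\ \int\min\big(f_0^{\otimes(n-1)},f_1^{\otimes(n-1)}\big).$$
The first integral is at least $c_L\delta$. For the second, note that
$$\mathrm{KL}(f_1\|f_0)\le\chi^2(f_1\|f_0)\le\rho^2\int f_{V^1}^2/f_0\le C_L\delta^3=C_L/n .$$
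The Bretagnolle--Huber inequality, $\int\min(p,q)\ge\frac12e^{-\mathrm{KL}(p\|q)}$ \citep[Lemma 2.6]{tsybakov}, bounds the second integral below by $c_L$. So $nJ_L(f_j)-G_n^{(j)}\ge c_Ln^{2/3}$ for some $j$. The functional $J_L$ is convex by \eqref{J}, so $\E_jJ_L(\bar f)\ge J_L(f_j)$. Some cohort drawn from population $j$ therefore satisfies the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{js}}]
Suppose that $\mathcal A$ is unbounded and $n\ge3$. The stated rule is $a\mapsto a+g(a)$ on $\mathcal A^n$, where $g(a)=-\min(1,\kappa/|a|^2)\,a$ and $\kappa=(n-2)/L$. This field is bounded and Lipschitz, and its $i$th coordinate vanishes when $a_i=0$. Applying Lemma \ref{stein} to each coordinate, with the others held fixed, gives
$$G_n\ge\E\big(-\operatorname{div}g-L|g|^2/2\big).$$
The integrand equals $(n-2)^2/(2L|a|^2)$ when $|a|^2>\kappa$, and $n-L|a|^2/2$ when $|a|^2<\kappa$. Both expressions are positive.

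For necessity we use Blyth's method in the form of \citet{brown}. Fix the covariates, and suppose that a rule has $G_n\ge0$ for the utilities $V_i(a)=-L(a-\mu_i)^2/2$, for all $\mu\in\mathbb R^n$. This says that $\E_\mu|B-\mu|^2\le\E_\mu|A-\mu|^2$.

Let $\varphi$ be the density of $n$ independent $N(0,1/L)$ variables. Let $\zeta$ be a nonzero Lipschitz function on $\mathbb R^n$ with compact support; if $\mathcal A$ is bounded, also allow $\zeta=1$. The measure $\zeta(\mu)^2\varphi(a-\mu)\,d\mu\,da$ on $\mathbb R^n\times\mathcal A^n$ is finite, and under it $a$ given $\mu$ has the softmax law. The function $|a-\mu|^2$ is integrable, and hence so are $|B-\mu|^2$ and $|B-a|^2$. Define
$$m(a)=\int\zeta^2\varphi(a-\mu)\,d\mu,\qquad y(a)=\int(\mu-a)\zeta^2\varphi(a-\mu)\,d\mu=\frac2L\int\zeta\,\nabla\zeta\,\varphi(a-\mu)\,d\mu .$$
Below, $\E$ averages over the randomizer only. Integrating the risk inequality gives $\int\E|B-a|^2m\le2\int\E|B-a|\,|y|$. Two applications of the Cauchy--Schwarz inequality yield
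$$\int_{\mathcal A^n}\E|B-a|^2\,m(a)\,da\le4\int_{\mathcal A^n}\frac{|y|^2}{m}\le\frac{16}{L^2}\int|\nabla\zeta|^2 .$$

If $\mathcal A$ is bounded, take $\zeta=1$, and the right side is zero. If $n\le2$, there are compactly supported functions $\zeta_j$, equal to one on the unit ball, with $\int|\nabla\zeta_j|^2\to0$. One can use a linear cutoff for $n=1$ and a logarithmic cutoff for $n=2$. The corresponding functions $m$ are all at least $\int_{|\mu|\le1}\varphi(a-\mu)\,d\mu>0$. In both cases $B=a$ almost surely for almost every $a$. The covariates were arbitrary, so the rule has zero gain in every cohort.
\end{proof}

\end{document}
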